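# Sharp minimax bounds for the shape index of a density level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-convex hull method for a density level set $\{f\ge t\}$ depends on the largest radius $r_0(t)$ for which this set is $r$-convex. Rodríguez-Casal and Saavedra-Nieves proved that $r_0(t)$ can be estimated consistently. This work shows how far that result can be improved in dimension $d\ge2$. Consider compactly supported densities in a sufficiently large Hölder ball of order $p>2$, with gradient bounded below near the contours. The minimax rate for $1/r_0(t)$ is $(\log n/n)^{(p-2)/(d+2p)}$, both at one level and uniformly over an interval of levels. The exact constant is found, in terms of a convex extremal problem, at one level when $p\neq4$ and uniformly in the level when $2<p<4$. The second constant is obtained from the first by replacing $\sqrt{d-1}$ with $1+\sqrt d$. This rule fails when $p>4+2/\sqrt d$. For densities that are only $C^2$, no rate is possible. If the gradient is only Lipschitz, no estimator is consistent uniformly in the level for every density.

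**Keywords:** Density level set, $r$-convexity, reach, minimax lower bound, exact constant

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$, $d\ge2$, and let $t>0$. The components of the level set $G(t)=\{f\ge t\}$ are the population clusters of Hartigan (1975). Optimal rates for recovering $G(t)$ are known in several models (see Tsybakov, 1997 or Singh et al., 2009). Much less is known about recovering the quantities that describe its shape.

A closed set is $r$-convex if its complement is a union of open balls $B_r(x)$ of radius $r$. Walther (1997) brought this condition into level set estimation. The shape index $r_0(t)$ is the supremum of the radii for which $G(t)$ is $r$-convex, and it is the natural smoothing parameter for the $r$-convex hull estimator. Three lines of work bear on its estimation.

The *consistency theory* is due to Rodríguez-Casal and Saavedra-Nieves (2014). Their assumption (A) asks that, near the contours of interest, $f$ be of class $C^p$, $p\ge1$, with a Lipschitz gradient bounded away from zero. Their Theorem 3.1 shows that an estimator $\hat r_0(t)$ converges almost surely to $r_0(t)$, and gives no rate. The set is then reconstructed with the radius $\nu\hat r_0(t)$, for a fixed $\nu<1$. Uniformity in $t$ is considered in Rodríguez-Casal and Saavedra-Nieves (2019, 2022).

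The *estimation of the reach* concerns a closely related quantity, for a sample that lies on an unknown manifold; see Aamari et al. (2019) and Berenfeld et al. (2022). Aamari et al. (2023) obtained the minimax rate in that model up to a logarithmic factor. Their results do not apply to a contour of a density, on which no observation lies. We know of no earlier minimax lower bound for $r_0(t)$.

The *theory of exact minimax constants* in the supremum norm goes back to Korostelev (1993). Donoho (1994) linked it to optimal recovery, and Korostelev and Nussbaum (1999) treated densities. The closest problems to ours are the estimation of the maximum of a signal (Lepski, 1993), testing in the supremum norm (Lepski and Tsybakov, 2000) and testing concavity (Dümbgen and Spokoiny, 2001). From this literature we take the duality between kernels and least favourable perturbations, and the device of hiding one perturbation among many sites (see Ingster and Suslina, 2003).

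Here the minimax risk for the shape index is studied under a global Hölder condition of order $p>2$. Errors are measured on the scale $1/r_0(t)$, which remains meaningful for convex sets. The rate is found for every $p>2$, including its logarithm. The exact constant is found at one level for $p\ne4$, and uniformly in the level for $p<4$.

Two difficulties are particular to this problem. First, the least favourable density must carry a perturbation at every site without increasing its largest curvature to leading order. Second, the uniform risk depends on the number of places that must be inspected to follow the point of largest curvature as the level changes. This produces a sum of two square roots, like the one in exact variable selection (see Butucea et al., 2018).

Section 2 describes the index and constructs an estimator. The bounds are stated in Section 3, together with the best possible replacement for the factor $\nu$. Section 4 gives three examples on the limits of assumption (A) and of $\hat r_0(t)$. Section 5 contains the proofs, and Section 6 collects the standard results that they use.

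## 2. The optimal parameter

Fix $0<l\le u$ and $\zeta\in(0,l)$, and put $I=[l,u]$. The case $l=u$ is that of a single level.

**Definition 2.1.** For a nonempty compact level set $G(t)$ of $f$, let
$$r_0(t)=\sup\{r>0: G(t)\text{ is }r\text{-convex}\},\qquad \kappa_f(t)=1/r_0(t).$$

For $p>2$, let $\ell$ be the largest integer smaller than $p$, let $\alpha=p-\ell$, and write
$$[g]_p=\sup_{x\ne x'}\frac{\|D^\ell g(x)-D^\ell g(x')\|}{|x-x'|^\alpha},\qquad \Sigma=\{g\in C^\ell(\mathbb R^d):[g]_p\le1\}.$$
Here $\|\cdot\|$ is the operator norm of a multilinear form. The seminorm is unchanged by isometries, by the scaling $g\mapsto R^pg(\cdot/R)$ and by the addition of polynomials of degree at most $\ell$.

Given positive constants $L,\Lambda,m$, let $\mathcal F$ be the class of densities that satisfy the following uniform version of (A).

**H.**
1. $f$ vanishes outside $B_\Lambda(0)$, and $[f]_p\le L$.
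2. $\sup f>u$, and $|\nabla f|\ge m$ on $\{l-\zeta\le f\le u+\zeta\}$.

The derivatives of order at most $\ell$ are uniformly bounded over $\mathcal F$. Let $k$ be a bound for $\|D^2f\|$, and put $\delta=m/(2k)$.

Write $S(t)=\{f=t\}$ and $m_f(t)=\min_{S(t)}|\nabla f|$. The outer normal of $G(t)$ is $\eta_f=-\nabla f/|\nabla f|$. For $x\in S(t)$ and a unit vector $v\perp\nabla f(x)$, the normal curvature is
$$c_f(x,v)=D^2f(x)[v,v]/|\nabla f(x)|.$$
Let $\kappa_f^{\rm loc}(t)$ be its maximum over all such pairs, and let
$$\kappa_f^{\rm far}(t)=\max_{x\in S(t),\,z\in G(t)}\frac{2\langle z-x,\eta_f(x)\rangle}{\max\{|z-x|,\delta\}^2}.$$
The next result is a one-sided counterpart of the description of the reach by curvature and bottlenecks in Aamari et al. (2019).

**Proposition 2.2.** *Let $f$ have compact support and a $k$-Lipschitz gradient. Suppose that $S(t)\neq\emptyset$ and $m_f(t)\ge m$.*

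*(a) $\kappa_f(t)\le k/m$. Also, $\kappa_f(t)\ge c_f(x,v)$ whenever $f$ is $C^2$ near $x\in S(t)$.*

*(b) If $f\in C^2$, then $\kappa_f(t)=\max\{\kappa_f^{\rm loc}(t),\kappa_f^{\rm far}(t)\}$.*

*(c) Suppose that $f\in C^2$ and that $G(t)$ is a convex body minus a nonempty open convex set whose closure lies in its interior. Then $\kappa_f(t)=\kappa_f^{\rm loc}(t)$.*

### 2.1. Construction of the estimator

The constants come from an extremal problem on $\mathbb R^d$. Let $\Pi=\{x:x_d=0\}$.

**Definition 2.3.** For $T=\{0\}$ or $T=\Pi$, let
$$\Delta_T=\inf\big\{\|g_1-g_0\|_2:\ g_0,g_1\in\Sigma,\ \ \partial_1^2g_0\le0\text{ on }T,\ \ \partial_1^2g_1(0)\ge1\big\}.$$

These two numbers are written $\Delta_0$ and $\Delta_\Pi$. They depend only on $p$ and $d$, and $\Delta_0\le\Delta_\Pi$. The dual problem provides a kernel for a second derivative.

**Proposition 2.4.** *Let $T=\{0\}$, or let $T=\Pi$ and $p\le4$. Then $0<\Delta_T<\infty$ and the infimum is attained. For every $\varepsilon>0$ there are an even $K\in C_c^\infty(\mathbb R^d)$, a radius $R$ and numbers $b_\pm\ge0$ such that $b_++b_-+\Delta_T\|K\|_2\le1+\varepsilon$ and*
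$$\partial_1^2g(0)-b_-\le\int Kg\le\sup_{T\cap B_R(0)}\partial_1^2g+b_+\qquad\text{for all }g\in\Sigma.\tag{1}$$

Let $h=(\log n/n)^{1/(d+2p)}$. The pilot $f_n$ is a kernel density estimator with bandwidth $h$. Its kernel is smooth and compactly supported, with vanishing moments of orders $1,\dots,\ell$.

**Definition 2.5.** Take $T=\Pi$ if $p<4$ and $T=\{0\}$ if $p\ge4$. Put $\Delta=\Delta_T$ and $A=\sqrt{a_+}+\sqrt{a_-}$, where
$$(a_+,a_-)=\begin{cases}(d-1,0),&l=u,\\ (d,1),&l<u,\ p\le4,\\ (d,d),&l<u,\ p>4.\end{cases}$$
Given $\varepsilon>0$, take $K$ and $b_\pm$ from Proposition 2.4. Set $\beta_\pm=b_\pm+\sqrt{a_\pm}\,\Delta\|K\|_2/A$ and
$$h_t=\left(\frac{2tA^2\log n}{(d+2p)L^2\Delta^2\,n}\right)^{1/(d+2p)}.\tag{2}$$
For an orthogonal matrix $O$, let
$$Y(x,O,t)=\frac1{nh_t^{d+2}}\sum_{i=1}^nK\left(\frac{O^\top(X_i-x)}{h_t}\right),\qquad \hat\kappa^{\rm loc}(t)=\max\frac{Y(x,O,t)-\frac12(\beta_+-\beta_-)Lh_t^{p-2}}{|\nabla f_n(x)|}.$$
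The maximum is over the pairs $(x,O)$ with $f_n(x)=t$ and $Oe_d=\eta_{f_n}(x)$. The estimator is
$$\hat\kappa_\varepsilon(t)=\min\big\{k/m,\ \max\{\hat\kappa^{\rm loc}(t),\kappa^{\rm far}_{f_n}(t)\}\big\}.$$
It is set to zero if $\{f_n=t\}$ is empty or contains a critical point of $f_n$.

Noise can create a false peak of curvature at about $h^{-a_+}$ places. It has to be prevented from hiding a true peak at only about $h^{-a_-}$ places. The shift in the numerator balances these two errors.

## 3. Main results

Put $\vartheta=(p-2)/(d+2p)$ and
$$\psi_n(f,t)=\frac{L}{2m_f(t)}\left(\frac{2t\log n}{(d+2p)L^2\,n}\right)^{\vartheta}.$$
This is of order $(\log n/n)^\vartheta$, uniformly over $\mathcal F\times I$. The loss and the minimax risk are
$$\mathcal L_n(\hat\kappa,f)=\sup_{t\in I}\frac{|\hat\kappa(t)-\kappa_f(t)|}{\psi_n(f,t)},\qquad \mathcal R_n=\inf_{\hat\kappa}\sup_{f\in\mathcal F}\mathbb E_f\,\mathcal L_n(\hat\kappa,f).$$
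The infimum runs over all estimators, and outer expectations are understood where necessary.

**Theorem 3.1.** *Let $p>2$. With $A$ and $\Delta$ as in Definition 2.5,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb E_f\,\mathcal L_n(\hat\kappa_\varepsilon,f)\le(1+\varepsilon)(A/\Delta)^{2\vartheta}.$$

For a lower bound, $\mathcal F$ must not be too small. We call *crater* a radial, compactly supported $C^\infty$ density $f_0$ with two properties:

- $f_0(x)=c_0|x|^2/2$ on a ball $B_{R_0}(0)$ with $c_0R_0^2/2>u+\zeta$.
- For $t\in[l-\zeta,u+\zeta]$, the contour $\{f_0=t\}$ consists of the sphere of radius $\rho(t)=\sqrt{2t/c_0}$ and one outer sphere, on which $|\nabla f_0|\ge c_0\rho(t)$.

To obtain one, take $c_0$ large, continue the profile by a plateau and a steep descent, and adjust the width of the plateau to get mass one. Hence the next assumption holds whenever $L$ and $\Lambda$ are large enough and $m$ is small enough.

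**C.** $\mathcal F$ contains a crater $f_0$ with $[f_0]_p<L$ and with $|\nabla f_0|>m$ on $\{l-\zeta\le f_0\le u+\zeta\}$.

**Theorem 3.2.** *Let $p>2$ and assume (C). Put $\Delta'=\Delta_\Pi$ if $p\le4$ and $\Delta'=\Delta_0$ if $p>4$. Put $A'=\sqrt{d-1}$ if $l=u$ and $A'=1+\sqrt d$ if $l<u$. Then*
$$\liminf_{n\to\infty}\mathcal R_n\ge(A'/\Delta')^{2\vartheta}.$$
*The inequality is strict if $l<u$ and $p>4+2/\sqrt d$.*

Comparing the two theorems gives the main conclusion.

**Corollary 3.3.** *Let $p>2$ and assume (C). The minimax rate for $1/r_0(t)$ over $\mathcal F$ is $(\log n/n)^{(p-2)/(d+2p)}$, both for $l=u$ and for $l<u$. Moreover,*
$$\lim_{n\to\infty}\mathcal R_n=\begin{cases}\big(\sqrt{d-1}/\Delta_\Pi\big)^{2\vartheta},&l=u,\ p<4,\\[2pt] \big(\sqrt{d-1}/\Delta_0\big)^{2\vartheta},&l=u,\ p>4,\\[2pt] \big((1+\sqrt d)/\Delta_\Pi\big)^{2\vartheta},&l<u,\ p<4.\end{cases}$$

For instance, if $d=2$ and $p=3$, the rate is $(\log n/n)^{1/8}$. Uniformity in the level then multiplies the limiting risk by exactly $(1+\sqrt2)^{1/4}$.

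The factor $\nu$ of Rodríguez-Casal and Saavedra-Nieves (2014) keeps the working radius below $r_0(t)$. The least margin that achieves this uniformly over $\mathcal F$ can also be identified.

**Corollary 3.4.** *Let $l=u=t$, $p>2$, $p\ne4$, and assume (C). Let $C^*=\lim\mathcal R_n$ and $\varepsilon>0$. There are estimators $\tilde r_n$ with*
$$\inf_{f\in\mathcal F}\mathbb P_f\Big(0\le\frac1{\tilde r_n}-\frac1{r_0(t)}\le(2C^*+\varepsilon)\psi_n(f,t)\Big)\to1.$$
*Conversely, any positive estimators with $\inf_{f\in\mathcal F}\mathbb P_f(\tilde r_n\le r_0(t))\to1$ satisfy*
$$\sup_{f\in\mathcal F}\mathbb P_f\Big(\frac1{\tilde r_n}-\frac1{r_0(t)}\ge(2C^*-\varepsilon)\psi_n(f,t)\Big)\to1.$$

**Remark 3.5.** The constant is bounded on both sides, but not identified, when $p=4$ and when $l<u$ with $p>4$. We have no closed form for $\Delta_0$ or $\Delta_\Pi$. The estimator $\hat\kappa_\varepsilon$ uses the constants of the class, in particular $p$ and $L$.

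## 4. Three examples

The first example shows that no rate can be added to Theorem 3.1 of Rodríguez-Casal and Saavedra-Nieves (2014) when $p\le2$. This holds for every estimator, and with the density held fixed.

**Proposition 4.1.** *Fix $t>0$, estimators $\hat r_n$ and positive numbers $\epsilon_n\to0$. There is a $C^2$ density satisfying (A), with $G(t)$ nonconvex, such that*
$$\limsup_{n\to\infty}\mathbb P\big(|\hat r_n-r_0(t)|>\epsilon_n\big)\ge1/3.$$

The second shows that the same theorem cannot be made uniform in the level when $p=1$.

**Proposition 4.2.** *Let $l<u$. There is an uncountable family of densities, satisfying (A) with $p=1$ and having nonconvex level sets for $t\in I$, with the following property. For any estimators $\hat r_n(\cdot)$, the convergence $\sup_{t\in I}|\hat r_n(t)-r_0(t)|\to0$ in probability holds for at most countably many members of the family.*

Theorem 3.1 of the preprint by Rodríguez-Casal and Saavedra-Nieves (2019) states such a convergence under (A) with $p\ge1$. Its case $p=1$ therefore needs a further hypothesis. We have not compared the hypotheses of their 2022 article.

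The last example concerns their estimator. For a density estimator $f_n$ and a margin $D_n$, let $\mathcal X_n^+=\{X_i:f_n(X_i)\ge t+D_n\}$ and $\mathcal X_n^-=\{X_i:f_n(X_i)<t-D_n\}$. Then $\hat r_0(t)$ is the supremum of the radii $r$ for which the $r$-convex hull of $\mathcal X_n^+$ avoids $\mathcal X_n^-$.

**Proposition 4.3.** *For each $t>0$ there are a compactly supported $C^\infty$ density satisfying (A), with $r_0(t)<\infty$, and a constant $c>0$ with the following property. If $D_n$ is small enough and $\|f_n-f\|_\infty\le D_n/2$, then $\hat r_0(t)\ge r_0(t)+c\sqrt{D_n}$.*

They take $D_n=M(\log n/n)^{p/(d+2p)}$ with $M$ large. With the pilot of Section 2.1, the condition on $f_n$ then holds with probability tending to one. For $p>4$ we have $p/2<p-2$, so $\hat r_0(t)$ misses the minimax rate by a power of $n$.

## 5. Proofs

In the proofs of Theorems 3.1 and 3.2, all $O(\cdot)$, $o(\cdot)$ and $o_P(\cdot)$ terms are uniform in the densities, levels, points and directions involved.

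### Proof of Proposition 2.2

Write $\eta=\eta_f$. We first show that $G(t)$ is $r$-convex if and only if $B_r(x+r\eta(x))$ misses $G(t)$ for every $x\in S(t)$.

Suppose that these balls miss $G(t)$. A point at distance $s\in(0,r)$ from $G(t)$ has the form $x+s\eta(x)$, so it lies in one of them. A point at distance at least $r$ is itself the centre of a ball of radius $r$ that misses $G(t)$.

Conversely, suppose that $G(t)$ is $r$-convex. Take balls of radius $r$ that miss $G(t)$ and contain $x+s\eta(x)$, and let $s\downarrow0$. A limit ball misses $G(t)$ and has $x$ on its boundary, so it is $B_r(x+r\eta(x))$.

This gives a form of Federer's (1959) formula for the reach:
$$\kappa_f(t)=\sup\left\{\frac{2\langle z-x,\eta(x)\rangle_+}{|z-x|^2}:\ x\in S(t),\ z\in G(t),\ z\ne x\right\}.\tag{3}$$

(a) For $x\in S(t)$ we have $|f(z)-t-\langle\nabla f(x),z-x\rangle|\le k|z-x|^2/2$. Hence the two open tangent balls of radius $m/k$ at $x$ lie in $\{f<t\}$ and $\{f>t\}$, and $\kappa_f(t)\le k/m$. For the second claim, let $z\to x$ in (3), along $S(t)$ and in the direction $v$.

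(b) By (a) and (3), both terms of the maximum are at most $\kappa_f(t)$. Also $\kappa_f^{\rm far}(t)\ge0$. It remains to bound the quotient in (3) by $\kappa_f^{\rm loc}(t)_+$ when $|z-x|\le\delta$.

Take $r>0$ with $r\kappa_f^{\rm loc}(t)\le1$. Let $\phi$ be the signed distance to $S(t)$, positive outside $G(t)$, and put $\Psi=(r-\phi)^2/2$. By Proposition 6.1, the eigenvalues of $D^2\Psi$ on $\{|\phi|\le\delta\}$ are $1$ and $(r-\phi)k_i/(1-\phi k_i)$, with $k_i\le\kappa_f^{\rm loc}(t)$. None of them exceeds $1$. Therefore
$$r^2/2\le\Psi(z)\le r^2/2-r\langle z-x,\eta(x)\rangle+|z-x|^2/2,$$
and the quotient is at most $1/r$.

(c) The quotient in (3) vanishes when $x$ is on the outer boundary. On the inner boundary it is at most $\kappa_f^{\rm loc}(t)$, by Proposition 6.2. ∎

### Proof of Proposition 2.4

1. Take $g_0=0$ and $g_1=R^2g(\cdot/R)$, where $g\in C_c^\infty$ and $\partial_1^2g(0)=1$. This pair is admissible for large $R$, so $\Delta_T<\infty$.

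   Consider the convex sets
   $$\mathcal C_0=\{g\in\Sigma:\partial_1^2g\le0\text{ on }T\cap B_R(0)\},\qquad \mathcal C_1=\{g\in\Sigma:\partial_1^2g(0)\ge1\}.$$
   Their distance $\Delta(R)$ in $L^2(B_R(0))$ is nondecreasing in $R$ and is at most $\Delta_T$.

2. We show that $\Delta(R)\to\Delta_T$. For each integer $R\ge1$, choose $g_i\in\mathcal C_i$ at distance at most $\Delta(R)+1/R$. The difference $g_1-g_0$ has seminorm at most $2$ and is bounded in $L^2(B_1(0))$. Its Taylor polynomial of degree $\ell$ at $0$ is therefore bounded, and so $-C\le\partial_1^2g_0(0)\le0$.

   Let $P$ be the Taylor polynomial of $g_0$. The restriction of $\partial_1^2P$ to $T$ has bounded coefficients. This is clear if $T=\{0\}$. If $T=\Pi$, then $\ell\le3$, so the restriction is affine; it is bounded above on the unit ball of $\Pi$ and bounded below at $0$.

   Hence $P=P'+P''$, where $P'$ has bounded coefficients and $\partial_1^2P''=0$ on $T$. Subtract $P''$ from both $g_0$ and $g_1$. By the Arzelà–Ascoli theorem, a subsequence of the resulting pairs converges locally in $C^\ell$. The limit is admissible in Definition 2.3, and its two members are at distance at most $\lim\Delta(R)$. So $\Delta(R)\to\Delta_T$ and the infimum is attained. It is positive because the two members differ.

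3. Fix a large $R$. Separation in $L^2(B_R(0))$ gives a unit vector $K_0$ and a number $b$ such that $\int K_0g\le b$ on $\mathcal C_0$ and $\int K_0g\ge b+\Delta(R)$ on $\mathcal C_1$. Let $e(x)=x_1^2/2$ and $c=\int K_0e$. Since $0\in\mathcal C_0$ and $e\in\mathcal C_1$, we have $b\ge0$ and $c\ge b+\Delta(R)$. For $g\in\Sigma$,
   $$g-\Big(\sup_{T\cap B_R(0)}\partial_1^2g\Big)e\in\mathcal C_0,\qquad g+(1-\partial_1^2g(0))e\in\mathcal C_1.$$
   Thus (1) holds with $K=K_0/c$, $b_+=b/c$ and $b_-=1-(b+\Delta(R))/c$. Since $b_++b_-+\Delta(R)\|K\|_2=1$,
   $$b_++b_-+\Delta_T\|K\|_2\le\Delta_T/\Delta(R).$$

4. Approximate $K$ in $L^2$ by a function $K'\in C_c^\infty(B_R(0))$ with the same moments up to order $\ell$. Taylor's formula gives $|\int(K-K')g|\le C_R\|K-K'\|_2$ on $\Sigma$, so $b_\pm$ need to be increased only slightly. Finally, replace $K'$ by its even part. This preserves (1) and does not increase the norm. ∎

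### Proof of Theorem 3.1

Two geometric lemmas are needed. The first compares second derivatives on a tangent plane with curvatures of the contour. Put $\gamma=\min\{1,p-2\}$.

**Lemma 5.1.** *Let $p<4$, $f\in\mathcal F$, $t\in I$ and $x\in S(t)$. Let $v$ and $y$ be orthogonal to $\nabla f(x)$, with $|v|=1$ and $|y|=O(h)$. Then*
$$\tfrac12\big(D^2f(x+y)+D^2f(x-y)\big)[v,v]\le\kappa_f^{\rm loc}(t)|\nabla f(x)|+o(h^{p-2}).$$

*Proof.* For $x'$ near $x$, let $v(x')$ be the projection of $v$ on $\nabla f(x')^\perp$, and put
$$\Gamma(x')=D^2f(x')[v(x'),v(x')]-\kappa_f^{\rm loc}(t)\,|\nabla f(x')|\,|v(x')|^2.$$
This function is Hölder of order $\gamma$ and is nonpositive on $S(t)$. The points $x\pm y$ lie within $O(h^2)$ of $S(t)$, so $\Gamma(x\pm y)\le Ch^{2\gamma}$.

The functions $v(\cdot)$ and $|\nabla f|$ have first-order expansions at $x$ with remainder $O(h^{1+\gamma})$. Hence, for a vector $w$ that does not depend on the sign,
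$$\Gamma(x\pm y)=D^2f(x\pm y)[v,v]-\kappa_f^{\rm loc}(t)|\nabla f(x)|\pm\langle w,y\rangle+O(h^{1+\gamma}).$$
Average over the two signs, and use $1+\gamma\ge2\gamma>p-2$. ∎

The point of largest curvature may jump as the level changes. The second lemma shows that nearly maximal curvature can still be found within a small set.

**Lemma 5.2.** *Let $p\le4$ and $f\in\mathcal F$, and let $\tau>0$ be small. For each $t\in I$ one can choose $x_t\in S(t)$ and a unit tangent vector $v_t$ with*
$$c_f(x_t,v_t)\ge\kappa_f^{\rm loc}(t)-C\tau^{p-2},$$
*in such a way that $\{x_t:t\in I\}$ is covered by $C/\tau$ balls of radius $C\tau$. The constant $C$ depends only on $\mathcal F$.*

*Proof.* Write $F=\kappa_f^{\rm loc}$. For $s\in I$, choose a maximizing pair $(x,v)$ at level $s$. Transport it to a nearby level $t$ by moving $x$ along its normal line to $S(t)$, projecting $v$ on the new tangent space and normalizing. The point moves by $O(|t-s|)$.

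Let $F_s(t)$ be the curvature of the transported pair. Then $F_s\le F$ and $F_s(s)=F(s)$. By the implicit function theorem, the functions $F_s$ are uniformly Hölder of order $p-2$ on neighbourhoods of $s$ of a fixed size.

Divide $I$ into $O(1/\tau)$ intervals $[t_{i-1},t_i]$ of length at most $\tau$. If $p\le3$ and $s,t$ lie in the same interval, then
$$F(t)\le F_t(s)+C\tau^{p-2}\le F_s(s)+C\tau^{p-2}\le F_s(t)+2C\tau^{p-2}.$$
So it suffices to transport one pair in each interval.

If $3<p\le4$, the slopes $q_s=F_s'(s)$ are bounded. Expanding $F_s$ at $s$ and $F_t$ at $t$, and using $F_t(s)\le F(s)$, we obtain
$$0\le F(t)-F_s(t)\le(q_t-q_s)(t-s)+C|t-s|^{p-2}.\tag{4}$$
In particular, $q_t\ge q_s-C\tau^{p-3}$ for $s\le t\le s+\tau$. On $[t_{i-1},t_i]$ the slopes therefore lie in an interval of length $q_{t_i}-q_{t_{i-1}}+2C\tau^{p-3}$.

Cut this interval into bins of length $\tau^{p-3}$, and classify the levels by their index $i$ and the bin of their slope. The lengths telescope, so there are $O(\tau^{3-p}+\tau^{-1})=O(1/\tau)$ classes. By (4), it suffices to transport one pair in each nonempty class. ∎

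The theorem follows in four steps.

1. *Preliminary bounds.* Put $Z=Y-\mathbb EY$. Apply Proposition 6.4 to the pilot kernel and its first derivatives, and to $K$, $\partial_iK$ and $z_j\partial_iK$. Together with the usual bias bounds, this gives an event $\mathcal E$ of probability $1-O(1/n)$ on which
   $$\|f_n-f\|_\infty\le Ch^p,\qquad\|\nabla f_n-\nabla f\|_\infty\le Ch^{p-1},\qquad|Z|\le Ch^{p-2},$$
   $$|Z(x,O,t)-Z(x',O',t')|\le Ch^{p-2}\big(|x-x'|/h+\|O-O'\|+|t-t'|\big).\tag{5}$$
   By (H.2), on $\mathcal E$ the contours and level sets of $f_n$ are within Hausdorff distance $O(h^p)$ of those of $f$. The normals at corresponding points differ by $O(h^{p-1})$. Hence $\kappa^{\rm far}_{f_n}(t)=\kappa^{\rm far}_f(t)+O(h^{p-1})$.

   By (1), $K$ annihilates affine functions. Thus
   $$\mathbb EY(x,O,t)=\int K(z)\int_0^1(1-s)\,D^2f(x+sh_tOz)[Oz,Oz]\,ds\,dz.$$
   This is bounded, and it changes by $O(h^{p-1}+h^{p\gamma})=o(h^{p-2})$ when $x$ moves by $O(h^p)$ and $O$ moves by $O(h^{p-1})$. In view of (5), on $\mathcal E$ we may replace $f_n$ by $f$ throughout the definition of $\hat\kappa^{\rm loc}(t)$, at a cost $o(h^{p-2})$. From now on, $x\in S(t)$ and $Oe_d=\eta_f(x)$.

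2. *Bias.* The function $g(z)=f(x+h_tOz)/(Lh_t^p)$ belongs to $\Sigma$, and $\mathbb EY=Lh_t^{p-2}\int Kg$. Since $K$ is even, (1) may be applied to the even part of $g$. Using Lemma 5.1 when $p<4$, we obtain
   $$c_f(x,Oe_1)|\nabla f(x)|-b_-Lh_t^{p-2}\le\mathbb EY\le\kappa_f^{\rm loc}(t)|\nabla f(x)|+(b_++o(1))Lh_t^{p-2}.\tag{6}$$

3. *Noise.* Put $\sigma_t=Lh_t^{p-2}\Delta\|K\|_2/A$. By (2),
   $$\operatorname{Var}Y\le\frac{(t+o(1))\|K\|_2^2}{nh_t^{d+4}}=\frac{(1+o(1))\sigma_t^2}{2\log(1/h)}.$$
   The summands of $Y$ are $O(1/(nh^{d+2}))$. Bernstein's inequality then gives $\mathbb P(|Z|>c\sigma_t)\le h^{c^2+o(1)}$ for each fixed $c>0$.

   Let $E\subset\{l\le f\le u\}$ be a nonrandom set covered by $h^{-a+o(1)}$ balls of radius $h$. Take a net of $E$ of mesh $h/\log n$ and a net of orthogonal matrices of mesh $1/\log n$. A union bound and (5) yield
   $$\sup_{x\in E,\,O}|Z(x,O,f(x))|/\sigma_{f(x)}\le\sqrt a+o_P(1).\tag{7}$$

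4. *Conclusion.* Inequality (7) applies to $E=\{l\le f\le u\}$ with $a=a_+$.

   We can also choose pairs $(x_t,v_t)$ with $c_f(x_t,v_t)\ge\kappa_f^{\rm loc}(t)-o(h^{p-2})$ such that (7) applies to $\{x_t:t\in I\}$ with $a=a_-$. When $l<u$ and $p\le4$, use Lemma 5.2 with $\tau=h/\log n$. In the other two cases, take exact maximizers.

   By (6), the quantity
   $$\frac{Y(x,O,t)-\kappa_f^{\rm loc}(t)|\nabla f(x)|}{Lh_t^{p-2}}$$
   is at most $\beta_++o_P(1)$ for all pairs $(x,O)$. It is at least $-\beta_--o_P(1)$ when $x=x_t$ and $Oe_1=v_t$. Consequently,
   $$|\hat\kappa^{\rm loc}(t)-\kappa_f^{\rm loc}(t)|\le\big(\beta_++\beta_-+o_P(1)\big)\frac{Lh_t^{p-2}}{2m_f(t)}.$$
   Here $\beta_++\beta_-\le1+\varepsilon$, and the last fraction equals $(A/\Delta)^{2\vartheta}\psi_n(f,t)$. Proposition 2.2 now gives
   $$\mathcal L_n(\hat\kappa_\varepsilon,f)\le(1+\varepsilon)(A/\Delta)^{2\vartheta}+o_P(1).\tag{8}$$
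   The loss is bounded on $\mathcal E$, by (6) and the bound on $|Z|$. Outside $\mathcal E$ it is $O(h^{2-p})=o(n)$. So the bound also holds in expectation. ∎

### Proof of Theorem 3.2

An extremal pair in Definition 2.3 may grow like $|x|^p$, and only one second derivative of $g_0$ is controlled. The next lemma turns it into a pair that can be repeated along a contour, with an arbitrarily small loss in the constant.

**Lemma 5.3.** *For every $\varepsilon\in(0,1/4)$ there are $g_0,g_1\in C_c^\infty(\mathbb R^d)$ with zero integrals such that*
$$[g_i]_p<1,\qquad\|g_1-g_0\|_2<\Delta',\qquad D^2g_0\le\varepsilon\,\mathrm{Id}\ \text{ on }\Pi,\qquad\partial_1^2g_1(0)\ge1-\varepsilon.$$

*Proof.* Start from a pair that attains $\Delta'$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, so that $\|D^jg_i(x)\|\le C\langle x\rangle^{p-j}$ for $j\le\ell$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and equal to $0$ on $[2,\infty)$.

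1. *A slow cut-off.* Put $\chi(x)=\chi_0(\theta\log\langle x\rangle)$, with $\theta>0$ small. Then $\|D^j\chi\|\le C\theta\langle x\rangle^{-j}$ for $1\le j\le\ell+1$. By Leibniz's rule, $D^\ell(\chi g_i)=\chi D^\ell g_i+E$, where
   $$\|E\|\le C\theta\langle x\rangle^\alpha,\qquad\|DE\|\le C\theta\langle x\rangle^{\alpha-1}.$$
   Let $|x|\le|x'|$. Using the second bound if $|x-x'|\le\langle x\rangle/2$ and the first otherwise, we get $\|E(x)-E(x')\|\le C\theta|x-x'|^\alpha$. In addition,
   $$|\chi(x')-\chi(x)|\,\|D^\ell g_i(x)\|\le C\theta\log\Big(1+\frac{|x-x'|}{\langle x\rangle}\Big)\langle x\rangle^\alpha\le C\theta|x-x'|^\alpha.$$
   So $[\chi g_i]_p\le1+\varepsilon$ for small $\theta$.

   Put $q=\min\{p,4\}$. If $\theta$ is small and then $R$ is large, the support of $\chi$ lies in $B_R(0)$ and
   $$\partial_1^2(\chi g_0)(x)\le\varepsilon+\varepsilon R^{p-q}|x|^{q-2}\qquad\text{on }\Pi.\tag{9}$$
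   For $p\le4$ this follows from $\partial_1^2(\chi g_0)\le\chi\partial_1^2g_0+C\theta\langle x\rangle^{p-2}$. For $p>4$ it holds because the left side is continuous, bounded and nonpositive at $0$, while $R^{p-4}\to\infty$.

2. *A convex correction.* Let $H$ be the radial function whose profile vanishes at $0$ together with its derivative and has second derivative $q(q-1)s^{q-2}\chi_0(s)$. It is convex, equals $|x|^q$ on the unit ball, grows linearly and has $[H]_p<\infty$. With $\bar x=(x_2,\dots,x_d)$, put
   $$V(x)=\varepsilon R^pH(x/R)+\varepsilon R_1^p\langle\bar x/R_1\rangle.$$
   Then $V$ is convex, $\partial_1^2V(0)=0$ and $[V]_p\le C_0\varepsilon$, where $C_0$ depends only on $p$ and $d$.

   By (9), $\partial_1^2(\chi g_0-V)\le\varepsilon$ on $\Pi\cap\operatorname{supp}\chi$. On this set, for a unit vector $v=(v_1,\bar v)$,
   $$D^2(\chi g_0-V)[v,v]\le\varepsilon+B|\bar v|-M|\bar v|^2.$$
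   Here $B$ does not depend on $R_1$, and $M\to\infty$ as $R_1\to\infty$ because $p>2$. For large $R_1$ the right side is at most $2\varepsilon$. Outside $\operatorname{supp}\chi$ the Hessian is $-D^2V\le0$.

3. *Compact support.* The derivatives of $V$ of orders $1,\dots,\ell$ are bounded. Put $\tilde V=\chi_0(|\cdot|/R_2)V$. As $R_2\to\infty$, Leibniz's rule gives
   $$D^2\tilde V=\chi_0(|\cdot|/R_2)D^2V+O(1/R_2),\qquad[\tilde V]_p\le[V]_p+o(1).$$
   For large $R_2$, the compactly supported functions $\tilde g_i=\chi g_i-\tilde V$ therefore satisfy
   $$[\tilde g_i]_p\le1+(C_0+2)\varepsilon,\qquad\|\tilde g_1-\tilde g_0\|_2\le\Delta',\qquad D^2\tilde g_0\le3\varepsilon\,\mathrm{Id}\text{ on }\Pi,\qquad\partial_1^2\tilde g_1(0)\ge1.$$

4. *Final adjustments.* Mollify both functions. Then subtract from each its integral times $R_3^{-d}\pi(\cdot/R_3)$, where $\pi\in C_c^\infty$ is a probability density and $R_3$ is large. These operations worsen the four bounds by arbitrarily small amounts. Divide both functions by $1+(C_0+3)\varepsilon$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

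The statistical part of the argument is contained in the next lemma. Put $\lambda=\log n/(d+2p)$.

**Lemma 5.4.** *For each $n$, let $f_*$ be a density and let $\xi_{ji}$, $j\le J$, $i\le N$, be functions with disjoint supports and zero integrals. Suppose that, uniformly in $j$ and $i$,*
$$\|\xi_{ji}/f_*\|_\infty\to0,\qquad n\int\xi_{ji}^2/f_*\sim2\mu^2\lambda.$$
*Suppose also that $\log J/\lambda\to a_-$, that $\log(JN)/\lambda\to a_+>a_-$, and that $0<\mu<\sqrt{a_+}+\sqrt{a_-}$. Let $\omega_1,\dots,\omega_J$ be independent, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,N\}$. Draw a sample of size $n$ from $f_\omega=f_*+\sum_{j:\omega_j\ne0}\xi_{j\omega_j}$.*

*(a) If $J=1$, the total variation distance between the laws of the sample given $\omega_1=0$ and given $\omega_1\ne0$ tends to zero.*

*(b) If $a_->0$, the largest possible probability of identifying the set $\{j:\omega_j=0\}$ tends to zero.*

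*Proof.* A Poisson variable with mean $n'=n+n^{2/3}$ exceeds $n$ with probability tending to one. So we may observe instead a Poisson process with intensity $n'f_\omega$. Given $\omega$, its restrictions to the different supports are independent.

On the support of $\xi=\xi_{ji}$, let $\mathbb P_0$ and $\mathbb P_1$ be the laws corresponding to $f_*$ and $f_*+\xi$. Their likelihood ratio is $W=W_{ji}=\prod_X(1+\xi(X)/f_*(X))$. For each real $s$,
$$\log\mathbb E_1W^s=n'\int\big((1+\xi/f_*)^{s+1}-1-\xi/f_*\big)f_*=\big(\mu^2s(s+1)+o(1)\big)\lambda.$$
Thus Proposition 6.3 applies to $\lambda^{-1}\log W$ under $\mathbb P_1$, along any sequence of indices $(j,i)$.

Put $\overline W_j=N^{-1}\sum_iW_{ji}$. The Bayes error for deciding whether $\omega_j=0$ is $e_j=\frac12\mathbb E_0\min\{1,\overline W_j\}$.

(a) Choose $c\in(\mu^2,a_+)$ and replace each $W$ by $W\mathbf 1\{W\le e^{c\lambda}\}$. Under $\mathbb P_0$, each truncated variable has mean $\mathbb P_1(W\le e^{c\lambda})\to1$. Their average has variance at most $e^{c\lambda}/N\to0$. Hence $2e_1\to1$, which is the claim.

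(b) For $y_i\in[0,1]$ we have $\min\{1,\sum y_i\}\ge1-\prod(1-y_i)$. Apply this to $y_i=N^{-1}W_{ji}\mathbf 1\{W_{ji}\le N\}$. By independence and Proposition 6.3,
$$2e_j\ge1-\exp\Big(-\min_i\mathbb P_1(W_{ji}\le N)\Big)\ge\exp\left(-\lambda\Big[\frac{(\mu^2-a_++a_-)_+^2}{4\mu^2}+o(1)\Big]\right).$$
The fraction is smaller than $a_-$, because $(\mu-\sqrt{a_-})^2<a_+$. Therefore $\sum_je_j\to\infty$. The $J$ decision problems are independent, so the probability of solving all of them is at most $\prod_j(1-e_j)\to0$. ∎

We now prove the theorem. In Steps 1–4, take $(a_+,a_-)=(d-1,0)$ if $l=u$ and $(a_+,a_-)=(d,1)$ if $l<u$. Define $h_l$ by (2), with $t=l$, $A=\sqrt{a_+}+\sqrt{a_-}$ and $\Delta=\Delta'$. Let $g_0,g_1$ be given by Lemma 5.3, and let $D$ be a large constant.

1. *The hypotheses.* Put $J=1$ if $l=u$, and $J=\lfloor1/(h_l\log n)\rfloor$ otherwise. Let $t_j=l+(j-1)Dh_l$, so that $t_j\to l$ uniformly in $j\le J$. On the sphere of radius $\rho(t_j)$ choose $N\asymp h_l^{-(d-1)}$ points $x_{ji}$, at mutual distances at least $Dh_l$. Choose orthogonal matrices with $O_{ji}e_d=x_{ji}/|x_{ji}|$. For $\omega\in\{0,\dots,N\}^J$, let
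   $$f_\omega(x)=f_0(x)+Lh_l^p\sum_{j,i}g_{\mathbf 1\{\omega_j=i\}}\left(\frac{O_{ji}^\top(x-x_{ji})}{h_l}\right).\tag{10}$$
   This family has the form required in Lemma 5.4, with $\mu=A\|g_1-g_0\|_2/\Delta'\in(0,A)$.

2. *Membership of the class.* If $D$ is large, the perturbation in (10) has seminorm at most $L\max_i[g_i]_p<L$. Indeed, only pairs of points in two different supports need attention. Such points are at distance at least a constant times $Dh_l$, while the $\ell$-th derivative of the perturbation is $O(h_l^\alpha)$, with a constant independent of $D$.

   Since $D^\ell f_0$ is constant on $B_{R_0}(0)$, the Hölder inequality for $f_\omega$ holds for pairs of points in that ball. It also holds when neither point lies in a support. In the remaining case the distance between the points is bounded below, and the Hölder quotient is at most $[f_0]_p+o(1)<L$.

   The perturbation has integral zero, is supported where $f_0$ is close to $l$, and tends to zero in $C^2$. So $f_\omega\in\mathcal F$ for large $n$.

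3. *The shape indices.* For large $n$, $f_\omega$ is convex on $B_{R_0}(0)$, so Proposition 2.2(c) applies. Its inner contour at level $t_j$ lies within $O(h^p)$ of the sphere of radius $\rho(t_j)$ and meets only supports with first index $j$. On this contour, $|\nabla f_\omega|=m_j+O(h^{p-1})$, where $m_j=c_0\rho(t_j)$.

   At a point of this contour within a support, the argument of $g_0$ or $g_1$ in (10) is at distance $o(1)$ from $\Pi$. There is also a contour point at which this argument is $o(1)$, and it has a unit tangent vector $O_{ji}e_1+o(1)$. Lemma 5.3 therefore gives, for large $n$,
   $$\begin{aligned}\kappa_{f_\omega}(t_j)&\le\kappa_j^-:=\big(c_0+2\varepsilon Lh_l^{p-2}\big)/m_j&&\text{if }\omega_j=0,\\ \kappa_{f_\omega}(t_j)&\ge\kappa_j^+:=\big(c_0+(1-2\varepsilon)Lh_l^{p-2}\big)/m_j&&\text{if }\omega_j\ne0.\end{aligned}\tag{11}$$
   By the definition of a crater, $m_{f_\omega}(t_j)=m_j+o(1)$. Hence
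   $$\tfrac12(\kappa_j^+-\kappa_j^-)=(1-4\varepsilon+o(1))(A/\Delta')^{2\vartheta}\,\psi_n(f_\omega,t_j).\tag{12}$$

4. *The risk.* Let $l=u$. For any estimator, $(\hat\kappa-\kappa_1^-)_++(\kappa_1^+-\hat\kappa)_+\ge\kappa_1^+-\kappa_1^-$. By Lemma 5.4(a), its mean absolute error under the prior is at least $(\frac12-o(1))(\kappa_1^+-\kappa_1^-)$.

   Let $l<u$. If the error at every $t_j$ is smaller than $\frac12(\kappa_j^+-\kappa_j^-)$, then comparison with the midpoints identifies $\{j:\omega_j=0\}$. By Lemma 5.4(b), the probability of this event under the prior tends to zero.

   In both cases, (12) gives $\liminf\mathcal R_n\ge(1-4\varepsilon)(A/\Delta')^{2\vartheta}$. Let $\varepsilon\to0$.

5. *The strict inequality.* Let $l<u$ and $p>4+2/\sqrt d$. We create many more than $1/h$ separate decision problems, by making the location of the largest curvature change rapidly with the level. For $\sigma<1$, put
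   $$a_-=1+(1-\sigma)(p-4)/2,\qquad a_+=d-1+\sigma,\qquad A=\sqrt{a_+}+\sqrt{a_-}.$$
   At $\sigma=1$, the derivative of $A$ is $1/(2\sqrt d)-(p-4)/4<0$. So we may fix $\sigma$ close to $1$ with
   $$A>1+\sqrt d,\qquad\sigma(p-1)>p-2,\qquad a_-<\sigma d.$$
   Define $h_l$ with this $A$, and put $s=h_l^\sigma$ and $\tau=h_l^{a_-}\log n$. Then $s^d\ll\tau\ll s$, and
   $$s^{p-1}=o(h^{p-2}),\qquad s^{p-4}\tau^2=h_l^{p-2}\log^2n.\tag{13}$$

   Choose $Q_1\in C_c^\infty(\mathbb R^{d-1})$ with $\int Q_1=0$, $D^2Q_1\le\mathrm{Id}$, and $Q_1(y)=|y|^2/2$ near $0$. To obtain it, continue $|y|^2/2$ radially with linear growth, cut it off at a large radius, and subtract a wide bump with disjoint support. Choose $Q_2\in C_c^\infty(\mathbb R)$ with $Q_2(0)=1$ and $0\le Q_2(w)\le(1-w^2)_+$. Put $Q(y,w)=Q_1(y)Q_2(w)$.

   Let $t_j=l+(j-1)\tau$ for $j\le J=\lfloor1/(\tau\log n)\rfloor$. Take $\asymp s^{-(d-1)}$ unit vectors at mutual distances at least $Ds$. Divide them, discarding any surplus, into $P=\lceil Ds/\tau\rceil$ groups of equal size $\asymp\tau s^{-d}$. The *centres of index $j$* are the points $\rho(t_j)e$, with $e$ in the group numbered $j$ modulo $P$. Any two centres are at distance at least a constant times $Ds$.

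   At each centre $c$, add to $f_0$ the function $\theta s^pQ(O^\top(x-c)/s)$, where $Oe_d=c/|c|$. Around each centre of index $j$, place $\asymp(s/h_l)^{d-1}$ points $x_{ji}$ as in Step 1. They are taken on the sphere of radius $\rho(t_j)$, well inside the region where $Q_1$ is quadratic. Then add the perturbation in (10).

   Now $N\asymp\tau s^{-1}h_l^{-(d-1)}$, so $\log J/\lambda\to a_-$ and $\log(JN)/\lambda\to a_+$. Since $[g_i]_p<1$, Step 2 remains valid for a small fixed $\theta>0$.

   It remains to check (11). The inner contour at level $t_j$ is within $O(s^p)=o(h)$ of its sphere, and on it $|\nabla f_\omega|=m_j+O(s^{p-1})$. Consider a point of this contour in the bump of a centre of index $j'$. In the rescaled coordinates of that bump, its last coordinate is $(\rho(t_j)-\rho(t_{j'}))/s+O(s)$. A unit tangent vector $v$ has last coordinate $O(s)$. So the bump contributes to $D^2f_\omega[v,v]$ at most
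   $$\theta s^{p-2}\left(1-\frac{(\rho(t_j)-\rho(t_{j'}))^2}{s^2}\right)_++O(s^{p-1}).$$

   If $j'\ne j$, then by (13) this falls short of $\theta s^{p-2}$ by at least a constant times $h^{p-2}\log^2n$. The deficit outweighs the contribution $O(h^{p-2})$ of the perturbation in (10). The same is true at points outside all the bumps.

   If $j'=j$, the contribution is at most $\theta s^{p-2}+o(h^{p-2})$, with equality near the points $x_{ji}$.

   Thus (11) holds with $c_0+\theta s^{p-2}$ in place of $c_0$ in both numerators, and (12) is unchanged. Step 4 now gives $\liminf\mathcal R_n\ge(A/\Delta')^{2\vartheta}$, with $A>1+\sqrt d$. ∎

### Proof of Corollary 3.4

Take $1/\tilde r_n=\hat\kappa_{\varepsilon'}(t)+(1+2\varepsilon')C^*\psi_n(f_n,t)$, with $\varepsilon'$ small. On $\mathcal E$ we have $m_{f_n}(t)/m_f(t)\to1$, so the first claim follows from (8).

For the converse, use the family (10) with $J=1$. Given $\omega_1\ne0$, the event $1/\tilde r_n\ge\kappa_1^+$ has probability tending to one. By Lemma 5.4(a), the same holds when $\omega_1=0$. In that case $\kappa_f(t)\le\kappa_1^-$, and (12), with a smaller $\varepsilon$, gives the claim. ∎

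In the remaining proofs, $f_0$ is a crater and $t\in I$. We fix $\varphi\in C_c^\infty(B_1(0))$ with $\int\varphi=0$ and $\varphi(z)=|z|^2/2$ for $|z|\le1/2$. The topological arguments in the next two proofs are in the spirit of Le Cam and Schwartz (1960).

### Proof of Proposition 4.1

Consider the Banach space of $C^2$ functions with zero integral that are supported in $\{\rho(l-\zeta)\le|x|\le\rho(u+\zeta)\}$. Let $\mathcal B$ be a small closed ball about zero in this space. For $\xi\in\mathcal B$, the density $f_0+\xi$ satisfies (A) and the hypothesis of Proposition 2.2(c). Its index $r(\xi)$ is therefore finite and continuous in $\xi$. It follows that the sets
$$\mathcal B_M=\big\{\xi\in\mathcal B:\ \mathbb P_{f_0+\xi}(|\hat r_n-r(\xi)|\le\epsilon_n)\ge2/3\text{ for all }n\ge M\big\}$$
are closed. If the proposition is false, they cover $\mathcal B$. By Baire's theorem, some $\mathcal B_M$ then contains an open ball, with centre $\xi$ say.

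Let $x$ be a point of largest curvature on $\{f_0+\xi=t\}$, and put $\xi_a=\xi+\theta a^2\varphi((\cdot-x)/a)$. For a small fixed $\theta>0$, we have $\xi_a\in\mathcal B_M$ for all small $a$. The added term preserves the value and the gradient at $x$, and adds $\theta\,\mathrm{Id}$ to the Hessian there. By Proposition 2.2, $r(\xi_a)\le r(\xi)-c$, with $c>0$ independent of $a$.

Fix $n\ge M$ with $2\epsilon_n<c$. The events defining $\mathcal B_M$ for $\xi$ and for $\xi_a$ are then disjoint. So the two laws of the sample are at total variation distance at least $1/3$. But this distance tends to zero as $a\to0$, which is a contradiction. ∎

### Proof of Proposition 4.2

Put $a_j=2^{-j}$. For $s\in(\rho(l),\rho(u))$, let
$$f_s(x)=f_0(x)+\sum_{j\ge j_0}a_j^2\,\varphi\left(\frac{x-(s+4a_j)e_d}{a_j}\right).$$
The summands have disjoint supports and uniformly bounded Hessians. If $j_0$ is large, each $f_s$ is a density with Lipschitz gradient and is close to $f_0$ in $C^1$. So it satisfies (A) with $p=1$, and its level sets are nonconvex for $t\in I$. Moreover, $f_s>c_0s^2/2$ on the supports of the summands.

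Let $s<s'$. Choose $j\ge j_0$ with $\varrho=s+4a_j<s'$, and put $t=c_0\varrho^2/2\in I$. At this level $f_{s'}$ has the same level set as $f_0$, so its index is $\varrho$. The contour of $f_s$ has normal curvature $(c_0+1)/(c_0\varrho)$ at $\varrho e_d$, so its index is at most $c_0\varrho/(c_0+1)$. The index functions of any two members of the family are thus at uniform distance at least $c=\rho(l)/(c_0+1)$.

Let $E_n$ be the set of $s$ for which $\sup_{t\in I}|\hat r_n(t)-r_0(t)|<c/2$ with probability greater than $2/3$ under $f_s$. For distinct members of $E_n$, the laws of the sample are at total variation distance greater than $1/3$. Since $L^1(\mathbb R^{dn})$ is separable, $E_n$ is countable. Uniform consistency at $f_s$ requires $s\in\bigcup_nE_n$. ∎

### Proof of Proposition 4.3

Write $x=(y,w)\in\mathbb R^{d-1}\times\mathbb R$, and let $f(y,w)=f_0(2y,2^{1-d}w)$. This is a density. Its inner contour at level $t$ is a prolate spheroid, with poles $x_\pm$ on the $w$-axis.

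On this spheroid, $D^2f\le4c_0\,\mathrm{Id}$, with equality in the tangent directions at the poles. Also $|\nabla f|^2=|\nabla f(x_\pm)|^2+c_1|y|^2$, with $c_1>0$. By Proposition 2.2(c), $\kappa_f(t)=4c_0/|\nabla f(x_\pm)|$, and on the spheroid
$$4c_0/|\nabla f(x)|\le\kappa_f(t)-c_2\min_\pm|x-x_\pm|^2\tag{14}$$
for some $c_2>0$.

Put $a=D_n^{1/4}$ and $\tilde f=f-\theta a^4\sum_\pm\varphi((\cdot-x_\pm)/a)$. The contour moves by $O(a^4)$ and the gradient by $O(a^3)$. Within distance $a/2$ of a pole, the Hessian decreases by $\theta a^2\,\mathrm{Id}$. Elsewhere it increases by at most $C\theta a^2\,\mathrm{Id}$, while (14) leaves a margin of $c_2a^2/4+o(a^2)$. Hence, for a small fixed $\theta$ and all small $a$, Proposition 2.2(c) gives
$$\kappa_{\tilde f}(t)\le\kappa_f(t)-c_3a^2$$
with $c_3>0$. We may also assume that $\|\tilde f-f\|_\infty\le D_n/2$.

Then $\|f_n-\tilde f\|_\infty\le D_n$, so $\{\tilde f\ge t\}$ contains $\mathcal X_n^+$ and avoids $\mathcal X_n^-$. This set is $r$-convex for all $r<1/\kappa_{\tilde f}(t)$. Therefore $\hat r_0(t)\ge1/\kappa_{\tilde f}(t)\ge r_0(t)+c\sqrt{D_n}$. ∎

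## 6. Appendix

Four standard results were used. The first follows from Lemmas 14.16 and 14.17 in Gilbarg and Trudinger (1983) and their proofs.

**Proposition 6.1.** *Let $G$ be compact with $C^2$ boundary. Suppose that, at every boundary point, both open tangent balls of radius $r$ miss $\partial G$. Then the signed distance $\phi$ to $\partial G$, positive outside $G$, is $C^2$ on $\{|\phi|<r\}$. Its Hessian annihilates $\nabla\phi$, and its other eigenvalues are $-k_i/(1-\phi k_i)$. Here the $k_i$ are the principal curvatures at the nearest boundary point, counted as positive where $G$ is concave.*

The second is Blaschke's rolling theorem; see Section 3.2 of Schneider (2014).

**Proposition 6.2.** *Suppose that a convex body has a $C^2$ boundary whose principal curvatures are at most $1/r$. Then every boundary point belongs to a closed ball of radius $r$ contained in the body.*

The third is a special case of the Gärtner–Ellis theorem, Theorem 2.3.6 in Dembo and Zeitouni (1998).

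**Proposition 6.3.** *Let $\lambda_n\to\infty$ and $\mu>0$. Suppose that $\lambda_n^{-1}\log\mathbb E\,e^{s\lambda_nU_n}\to\mu^2s(s+1)$ for all real $s$. Then $U_n\to\mu^2$ in probability and, for every real $x$,*
$$\liminf_{n\to\infty}\lambda_n^{-1}\log\mathbb P(U_n<x)\ge-\frac{(\mu^2-x)_+^2}{4\mu^2}.$$

The last is the usual uniform bound for kernel sums.

**Proposition 6.4.** *Let $g$ be Lipschitz with compact support, and let $\mathcal M$ be a compact set of invertible matrices. There is a constant $C$ such that, for large $n$ and every $f\in\mathcal F$, with probability at least $1-1/n$,*
$$\sup_{x\in\mathbb R^d,\ M\in\mathcal M}\left|\frac1n\sum_{i=1}^ng\Big(\frac{M(X_i-x)}h\Big)-\mathbb E\,g\Big(\frac{M(X_1-x)}h\Big)\right|\le Ch^{d+p}.$$

*Proof.* The summands are bounded and have variance $O(h^d)$, and $h^{d+p}=(h^d\log n/n)^{1/2}$. By Bernstein's inequality, the failure probability at a fixed pair $(x,M)$ is smaller than any prescribed power of $1/n$ if $C$ is large. Only a bounded set of points $x$ matters, and the summands are $O(1/h)$-Lipschitz in $(x,M)$. A union bound over a grid of mesh $h^{d+p+1}$ completes the proof. ∎

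## References

Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. *Ann. Statist.* 51. arXiv:2207.06074.

Aamari, E., Kim, J., Chazal, F., Michel, B., Rinaldo, A. and Wasserman, L. (2019). Estimating the reach of a manifold. *Electron. J. Stat.* 13. arXiv:1705.04565.

Berenfeld, C., Harvey, J., Hoffmann, M. and Shankar, K. (2022). Estimating the reach of a manifold via its convexity defect function. *Discrete Comput. Geom.* 67. arXiv:2001.08006.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

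Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.

Gilbarg, D. and Trudinger, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer.

Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* 5.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.

Lepski, O. V. (1993). Estimation of the maximum of a nonparametric signal up to a constant. *Theory Probab. Appl.* 38.

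Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117.

Rodríguez-Casal, A. and Saavedra-Nieves, P. (2014). A fully data-driven method for estimating density level sets. arXiv:1411.7687.

Rodríguez-Casal, A. and Saavedra-Nieves, P. (2019). Minimax Hausdorff estimation of density level sets. arXiv:1905.02897.

Rodríguez-Casal, A. and Saavedra-Nieves, P. (2022). A data-adaptive method for estimating density level sets under shape conditions. *Ann. Statist.* 50. doi:10.1214/21-AOS2168.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Singh, A., Scott, C. and Nowak, R. (2009). Adaptive Hausdorff estimation of density level sets. *Ann. Statist.* 37.

Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* 25.

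Walther, G. (1997). Granulometric smoothing. *Ann. Statist.* 25.
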